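# Personalized Federated Conformal Prediction: The Aggregation Bound from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated conformal prediction (PFCP), due to Min, Zhang, Peng and Zou, combines a target agent's estimate of the conditional score distribution with a reweighted estimate from other agents. Its main theorem bounds the total variation error of this combination by four terms. We prove the theorem by taking the $L^1$ norm of a single identity. The proof needs no lower bound on a density or on the estimated ratio, and one of the three original assumptions drops out. One constant is misprinted in the published statement. We give an example in which the printed inequality fails and the corrected inequality holds with equality.

## 1 Introduction

An agent with few observations of its own may want to borrow information from other agents when quantifying predictive uncertainty. Conformal prediction [12, 6] turns a calibration sample $\{(X_i,Y_i)\}_{i=1}^n$ into a set $\widehat C_\alpha$ with

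$$\mathbb P\big(Y_{n+1}\in\widehat C_\alpha(X_{n+1})\big)\ge 1-\alpha .$$

For an individual instance, the relevant quantity is the **test-conditional coverage**, that is, the same probability given $X_{n+1}=x$. It can be brought near $1-\alpha$ by passing each conformity score through an accurate estimate of its conditional distribution function [1, 3].

Min et al. [9] introduce PFCP to obtain such an estimate collaboratively. Their analysis contains two coverage statements that hold for any estimator, and one theorem about aggregation, [9, Theorem 2.8]. That theorem explains when collaboration helps, and it is our subject.

**Problem formulation.** PFCP is built from three estimates: the conditional score distribution of the target agent, that of a mixture of $K$ source agents, and the density ratio between target and mixture. The task is to bound the error of the aggregate, at a fixed $x$, by the errors of these inputs.

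**Contributions.**

- We prove the aggregation bound from an exact identity with one summand for each term of the bound. Only the triangle and Cauchy–Schwarz inequalities are applied to it.
- We never form the normalized conditional ratio $\widehat r(s\mid x)$. This removes the first half of the original proof, which is devoted to controlling that ratio, along with the assumption that the target score density is bounded below on a bounded interval.
- We show that the constant $L_2(x;\widehat r)$ as printed in [9] makes the inequality false. With the constant that the Cauchy–Schwarz step of [9] actually produces, the inequality holds and none of its four coefficients can be lowered.

**Related work.** The only earlier proof of the bound that we know is [9, Section A.2.3], which has two parts. The first bounds the mixture density from below, selects a maximizer of the estimated ratio, and fits a triangle under its graph to obtain a uniform bound on $\widehat r(s\mid x)$. The second writes the aggregate in terms of $\widehat r(s\mid x)$, introduces the quotient $\widehat r(x)/r(x)$, and separates the errors in three stages. The four quantities at which it arrives are the norms of our four summands, and its closing use of Cauchy–Schwarz is the same as ours. Min, Peng and Zou later study a kernel version of the aggregate [7] and conditional coverage for weighted conformal methods [8].

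Comparing two distributions through their unnormalized densities is a standard device, and we do not claim it. It is used in the stability theory of Bayesian posteriors; see Sprungk [11] and Cvetković and Lie [2]. Rajput [10, Lemma 3.1] states it as

$$\|u/A-v/B\|_1\le\big(\|u-v\|_1+|A-B|\big)/\max\{A,B\}$$

for nonnegative $u,v$ with integrals $A,B>0$. One could reach the aggregation bound by proving this lemma and then decomposing $u-v$. Our identity does both steps at once, and we use none of these results.

For completeness we also prove the two coverage statements of [9], claiming no novelty for them. The first uses the usual rank argument [12, 6]. The second follows [9] in comparing the transformed score with a uniform variable. Laplante [5] gives related bounds in Kolmogorov distance.

## 2 Methodology

We keep the notation of [9]. The target agent has a pretrained nonnegative score $s(x,y)$, and $S_i=s(X_i,Y_i)$. The pair of covariate and score has density $f(x,s)$ at the target and $f_k(x,s)$ at source $k\in[K]$. Put $f_{\rm mix}(x,s)=\sum_k\pi_kf_k(x,s)$, where $\pi_k>0$ is the share of source observations held by agent $k$.

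Marginal and conditional densities are written $f(x)$, $f(s\mid x)$ and so on, and capital letters denote distribution functions. We consider points $x$ with $f(x)>0$ and $f_{\rm mix}(x)>0$, so that the conditional densities are defined. With the convention $0/0=0$, let

$$r(x,s)=f(x,s)/f_{\rm mix}(x,s),\qquad r(x)=f(x)/f_{\rm mix}(x).$$

All norms are taken in the variable $s$ with respect to Lebesgue measure.

### 2.1 The aggregated estimator and its prediction set

Training produces conditional distribution functions $\widehat F$ and $\widehat F_{\rm mix}$ and a ratio estimate $\widehat r(x,s)\ge0$. As in [9, Section A.2.3], the first two have densities $\widehat f$ and $\widehat f_{\rm mix}$. The aggregate $\widehat F_{\rm agg}$ of [9, equation (5)] has density

$$\widehat f_{\rm agg}(s\mid x)=\frac{\widehat f(s\mid x)+\widehat r(x,s)\widehat f_{\rm mix}(s\mid x)}{1+\widehat r(x)},\qquad \widehat r(x)=\int\widehat r(x,s)\widehat f_{\rm mix}(s\mid x)\,ds. \tag{1}$$

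Let $\alpha\in(0,1)$ and $m=\lceil(1-\alpha)(n+1)\rceil$. For a conditional distribution function $G$, put $V_i=G(S_i\mid X_i)$, and let $T$ be the $m$-th smallest of $V_1,\dots,V_n,1$. Define

$$\widehat C_\alpha^G(x)=\{y:G(s(x,y)\mid x)\le T\}.$$

Taking $G=\widehat F_{\rm agg}$ gives PFCP. Taking $G=\widehat F$ gives the target-only method, called GLCP in [9].

### 2.2 An exact error identity

Fix $x$ and abbreviate

$$p=f(\cdot\mid x),\qquad g=f_{\rm mix}(\cdot\mid x),\qquad w=r(x,\cdot),\qquad \rho=r(x).$$

Write $\widehat p,\widehat g,\widehat w,\widehat\rho$ for their estimates, and $\widehat p_{\rm agg}=\widehat f_{\rm agg}(\cdot\mid x)$. Reweighting the source by the true ratio gives a multiple of the target: $wg=\rho p$. As verified in Section A.1.3, this yields

$$(1+\widehat\rho)(\widehat p_{\rm agg}-p)=\underbrace{(\widehat p-p)}_{\text{target error}}+\underbrace{(\widehat w-w)g}_{\text{ratio error}}+\underbrace{(\rho-\widehat\rho)p}_{\text{mass error}}+\underbrace{\widehat w(\widehat g-g)}_{\text{source error}}. \tag{2}$$

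To recover the error of the aggregate we divide only by $1+\widehat\rho$, which is at least one. This is why no lower bound has to be proved.

### 2.3 Theoretical Analysis

We first recall how estimation error enters coverage. In the next two statements, $(X_i,Y_i)$, $i\in[n+1]$, are i.i.d. from the target and independent of the training data, on which we condition.

**Theorem 2.1** (Marginal validity; [9, Theorem 2.4]). *We have $\mathbb P(Y_{n+1}\in\widehat C^G_\alpha(X_{n+1}))\ge1-\alpha$. If $V_1,\dots,V_{n+1}$ are almost surely distinct, this probability is less than $1-\alpha+(n+1)^{-1}$.*

Let $\delta_1(x;G)=d_{\rm TV}(G(\cdot\mid x),F(\cdot\mid x))$, which is half the $L^1$ distance between the densities when both exist. Let $F_V$ be the distribution function of $V_1$. Put $F_V^{-1}(u)=\inf\{t\in[0,1]:F_V(t)\ge u\}$, with $\inf\emptyset=1$.

**Lemma 2.2** ([9, Lemma 2.6]). *For $\delta\in(0,1)$, put $q=m/n$, $\epsilon=\{\ln(2/\delta)/(2n)\}^{1/2}$, $t_-=F_V^{-1}(q-\epsilon)$ and $t_+=F_V^{-1}(q+\epsilon+n^{-1})$. Then*

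$$\big|\mathbb P\big(Y_{n+1}\notin\widehat C^G_\alpha(X_{n+1})\mid X_{n+1}=x\big)-\alpha\big|\le\max\big\{|1-\alpha-t_-+\delta|,\,|1-\alpha-t_+-\delta|\big\}+\delta_1(x;G).$$

Only the last term depends on $x$, and the main theorem controls it for $G=\widehat F_{\rm agg}$. Min et al. impose the following conditions at each $x$, with finite positive constants.

**Assumption 1.** Given $x$, the target score lies in $[0,M(x)]$, and its density is at least $1/L_f(x)$ on the interior of that interval.

**Assumption 2.** (i) Every $k$ has $\pi_kf_k(x)/f_{\rm mix}(x)\ge1/L_K(x)$. (ii) For every $s$, some $k$ has $f(s\mid x)\le L_0(x)f_k(s\mid x)$.

**Assumption 3.** The function $\widehat r(x,\cdot)$ is not identically zero, vanishes outside $[0,M_1(x)]$, and is Lipschitz on its support.

The remaining quantities in the bound are

$$\widetilde\delta(x;\widehat r)=\|(\widehat w-w)g\|_1,\qquad \delta_2(x;\widehat F_{\rm mix})=\|\widehat g-g\|_2,\qquad L_2(x;\widehat r)=\|\widehat w\|_2=\Big\{\int\widehat r^{\,2}(x,s)\,ds\Big\}^{1/2}.$$

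**Theorem 2.3** (Aggregation bound; [9, Theorem 2.8], without Assumption 1). *If Assumptions 2 and 3 hold, then $L_2(x;\widehat r)<\infty$ and*

$$2\delta_1(x;\widehat F_{\rm agg})\le\frac{2\delta_1(x;\widehat F)+\widetilde\delta(x;\widehat r)+|\widehat r(x)-r(x)|+L_2(x;\widehat r)\,\delta_2(x;\widehat F_{\rm mix})}{1+\widehat r(x)}. \tag{3}$$

The theorem is deterministic, and its proof uses neither Theorem 2.1 nor Lemma 2.2. It gives the criterion of [9]: aggregation lowers $\delta_1$ whenever the last three terms of the numerator sum to less than $2\widehat r(x)\delta_1(x;\widehat F)$.

**Remark 2.4** (The misprint). *In [9], $L_2$ is printed as $\{\int\widehat r^{\,2}(s\mid x)\,ds\}^{-1/2}$, where $\widehat r(s\mid x)=\widehat r(x,s)/\widehat r(x)$. The Cauchy–Schwarz step of that paper has the integrand $\widehat r^{\,2}(x,s)$ and requires the exponent $+1/2$, which is our definition. Section 3 shows that both corrections are necessary.*

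*The finiteness claim holds under either definition. The printed expression is defined only if $\widehat\rho>0$. In that case $\|\widehat w\|_2>0$, and the expression equals $\widehat\rho/\|\widehat w\|_2<\infty$.*

**Remark 2.5** (What the proof needs). *Assumption 2 serves only to ensure that $p=0$ wherever $g=0$, so that the density ratio exists. Assumption 3 serves only to make $\widehat\rho$ and $\|\widehat w\|_2$ finite. The estimator $\widehat F$ need not have a density: one can read (2) as an identity of signed measures and take total variation norms.*

**Remark 2.6** (A larger denominator). *Adding $(\rho-\widehat\rho)(\widehat p_{\rm agg}-p)$ to both sides of (2) changes the factor on the left to $1+\rho$. It changes the mass error to $(\rho-\widehat\rho)\widehat p_{\rm agg}$, which has the same norm as before. Hence (3) also holds with denominator $1+\max\{\widehat r(x),r(x)\}$. The larger mass appears in the same way in [2, 10].*

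## 3 An Extremal Example

Take $K=1$. At both agents, let $X$ be uniform on $[0,1]$, let $Y$ be independent of $X$, and use the score $|y|$. Let $Y$ be uniform on $[0,1]$ at the target and on $[0,2]$ at the source.

Write $\langle c,d\rangle$ for the function equal to $c$ on $[0,1]$, to $d$ on $(1,2]$, and to zero elsewhere. Then

$$p=\langle1,0\rangle,\qquad g=\langle\tfrac12,\tfrac12\rangle,\qquad w=\langle2,0\rangle,\qquad\rho=1.$$

For $a,b\in(0,\tfrac12)$, choose the estimates

$$\widehat p=\langle1-a,a\rangle,\qquad\widehat g=\langle\tfrac12-b,\tfrac12+b\rangle,\qquad\widehat w=\langle2,2\rangle,$$

so that $\widehat\rho=2$. Assumptions 1–3 hold at every $x$, with $M=L_f=L_K=1$ and $L_0=M_1=2$.

**Results.** By (1), $\widehat p_{\rm agg}-p=\tfrac13(1+a+2b)\langle-1,1\rangle$. The left side of (3) is therefore $(2a+2+4b)/3$. On the right side,

$$2\delta_1(x;\widehat F)=2a,\quad\widetilde\delta(x;\widehat r)=1,\quad|\widehat r(x)-r(x)|=1,\quad L_2(x;\widehat r)=2\sqrt2,\quad\delta_2(x;\widehat F_{\rm mix})=\sqrt2\,b.$$

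Thus (3) is an equality in which all four terms are positive, so no coefficient can be lowered.

In particular, (3) fails here if $L_2$ is replaced by any number below $2\sqrt2$. The printed definition gives $1/\sqrt2$. Correcting only its exponent gives $\sqrt2$, and correcting only its integrand gives $1/(2\sqrt2)$. For $a=b=1/4$, the printed inequality would read $7/6\le11/12$.

## 4 Conclusion

After multiplication by $1+\widehat r(x)$, the error of the PFCP estimator is exactly a sum of four errors, and the aggregation theorem follows by taking norms. Density lower bounds and uniform control of the conditional ratio play no part. The resulting inequality is attained under the original assumptions.

## A Technical Appendices

### A.1 Proofs

#### A.1.1 Proof of Theorem 2.1

Call an index $i$ *low* if fewer than $m$ of $V_1,\dots,V_{n+1}$ are strictly smaller than $V_i$. Since $V_{n+1}\le1$, the coverage event $V_{n+1}\le T$ occurs exactly when $n+1$ is low. At least $m$ indices are low, and exactly $m$ if there are no ties. By exchangeability, the coverage probability is at least $m/(n+1)$, with equality when ties have probability zero. Finally, $1-\alpha\le m/(n+1)<1-\alpha+(n+1)^{-1}$. ∎

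#### A.1.2 Proof of Lemma 2.2

Given $X_{n+1}=x$, the variable $F(S_{n+1}\mid x)$ is uniform on $[0,1]$ and differs from $V_{n+1}$ by at most $\delta_1(x;G)$. Hence

$$|\mathbb P(V_{n+1}\le t\mid X_{n+1}=x)-t|\le\delta_1(x;G)\qquad\text{for }t\in[0,1].$$

Since $T$ is independent of the test pair, the conditional coverage is within $\delta_1(x;G)$ of $\mathbb ET$.

Hoeffding's inequality [4] states that a binomial variable with $n$ trials deviates from its mean by at least $n\epsilon$ in a given direction with probability at most $e^{-2n\epsilon^2}=\delta/2$. We apply it to two events.

- The event $T<t_-$ requires $t_->0$, in which case $\mathbb P(V_1<t_-)\le q-\epsilon$. It also requires at least $nq$ of $V_1,\dots,V_n$ to be below $t_-$.
- The event $T>t_+$ requires $t_+<1$, in which case $\mathbb P(V_1\le t_+)\ge q+\epsilon$. It also requires fewer than $nq$ of $V_1,\dots,V_n$ to be at most $t_+$.

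Each event therefore has probability at most $\delta/2$. As $T,t_-,t_+\in[0,1]$, we get $\mathbb ET\in[t_--\delta,\,t_++\delta]$. On this interval the distance to $1-\alpha$ is largest at an endpoint. ∎

#### A.1.3 Proof of Theorem 2.3

A Lipschitz function on a bounded set is bounded. By Assumption 3, $\widehat w$ is therefore bounded with bounded support, so $L_2(x;\widehat r)=\|\widehat w\|_2$ and $\widehat\rho=\int\widehat w\,\widehat g$ are finite.

If $g(s)=0$, then every $f_k(s\mid x)$ vanishes by Assumption 2(i), and $p(s)=0$ by Assumption 2(ii). If $g(s)>0$, then $w(s)g(s)=f(x,s)/f_{\rm mix}(x)=\rho p(s)$. Thus $wg=\rho p$ everywhere, and (1) gives

$$\begin{aligned}(1+\widehat\rho)(\widehat p_{\rm agg}-p)&=(\widehat p-p)+\widehat w\,\widehat g-\widehat\rho\,p\\&=(\widehat p-p)+(\widehat w-w)g+(\rho-\widehat\rho)p+\widehat w(\widehat g-g).\end{aligned}$$

Take $L^1$ norms, using $\|p\|_1=1$ for the third summand and Cauchy–Schwarz for the fourth:

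$$(1+\widehat\rho)\|\widehat p_{\rm agg}-p\|_1\le\|\widehat p-p\|_1+\|(\widehat w-w)g\|_1+|\widehat\rho-\rho|+\|\widehat w\|_2\,\|\widehat g-g\|_2 .$$

Dividing by $1+\widehat\rho$ gives (3). ∎

### A.2 Limitations

The theorem is proved with the corrected constant of Remark 2.4, since the literal printed inequality is false. Our proof does not produce the explicit uniform bound on $\widehat r(s\mid x)$ that appears inside the proof in [9]; that bound is not part of the theorem. Like the original, (3) relates the error of the aggregate to the errors of its inputs and gives no convergence rate for those inputs.
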